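# The Approximability of Law Design in Multi-Round Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shi and Naumov showed that minimising a law in a one-shot game is a vertex cover problem. We study agents who interact over many rounds, in an explicitly given concurrent game with perfect information. Actions are banned state by state, and the task is to keep as few bans of a given law as possible.

For $k$ agents, a minimum *useful* law can be approximated within factor $k$, however long the game lasts. If there are $h$ rounds and $k\ge2$ agents who share no actions, the factor improves to $k(1-2^{-h})$. Under the Unique Games Conjecture both factors are optimal. Under the same conjecture and $\mathrm P\ne\mathrm{NP}$, and for laws that leave every agent an action, an $\omega$-regular objective admits a constant factor exactly when it is a safety property.

*Gap-free* laws behave differently. For two agents and three rounds, their minimisation is NP-hard to approximate within $N^{1-\varepsilon}$, where $N$ is the size of the game. In tree-like games without shared actions we obtain a constant factor, again optimal under the conjecture.

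## 1 Introduction

Two ferries, $a$ and $b$, sail towards each other past an island. Each captain first picks one of four lanes. Three lanes lead into the narrows north of the island, and one leads into the narrows south of it. Ferries in different narrows never meet. If they enter the same narrows, each captain keeps either left or right, and they collide unless both make the same choice. The harbour authority wants to rule out collisions with few bans.

It could legislate late, forbidding both captains to keep left in either narrows. It could legislate early, closing the southern lane to $a$ and the northern lanes to $b$. Each of these laws has four bans and is ***useful***: no collision occurs if it is obeyed. A better law mixes the two stages. It closes the southern lane to $a$ and forbids both captains to keep left in the north, which takes three bans. Thus a legislator must decide *when* to intervene as well as whom to restrict.

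The authority might instead ask only that somebody be responsible for every collision. Suppose that it forbids $a$ to keep left in the north and $b$ to keep left in the south. After a lawful collision in the north, $b$ is responsible, because keeping right was certain to avoid it. In the south, the same holds for $a$. This law is ***gap-free***, and the responsible agent depends on how the play unfolds.

Shi and Naumov (2025) introduced gap-free laws and studied the minimisation of both kinds of law in one-shot games. They obtained factor-$k$ algorithms for $k$ agents. Under the Unique Games Conjecture (UGC), they ruled out factors below $k$ for useful laws and below $k-1$ for gap-free laws. As they note, the literature on social laws models far richer systems. Applied to $h$ rounds, their approach treats a prohibited play as a hyperedge with up to $kh$ actions, so its guarantee deteriorates as plays grow longer. We ask whether near-optimal law design is possible in systems that run for a long time.

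**Contribution.** For useful laws the answer is yes, and we find the exact cost of each additional round. For gap-free laws the answer is no, unless the game is suitably restricted. In the table, $k\ge2$, and actions are *private* if no two agents share one.

| Law | Games | Best polynomial-time factor |
|---|---|---|
| useful | unbounded horizon | $k$ |
| useful | private actions, horizon $h$ | $k(1-2^{-h})$ |
| gap-free | private actions, tree-like, horizon $h$ | $k-(k+1)2^{-h}$ if $k\ge3$; $\ 2-2^{1-h}$ if $k=2$ |
| gap-free | horizon three | worse than $N^{1-\varepsilon}$ |

All lower bounds assume $\mathrm P\ne\mathrm{NP}$, and those in the first three rows also assume UGC. The algorithms are unconditional and deterministic. The second row is the main result (Theorems 1 and 2). Section 3 also gives an exact fixed-parameter algorithm for small useful laws and a dichotomy for all $\omega$-regular objectives. Section 4 treats gap-free laws.

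**Novelty.** Laws for evolving systems go back to Shoham and Tennenholtz (1995). Later work considered minimality (Fitoussi and Tennenholtz 2000), temporal objectives (van der Hoek, Roberts, and Wooldridge 2007), and costs (Ågotnes and Wooldridge 2010). Wu, Huang, and Wang (2026) charge for state-by-state bans in concurrent games, as we do. They prove intractability and use integer programming. We know of no earlier horizon-independent approximation guarantee in this model.

With one round and private actions, our problem is vertex cover in $k$-partite hypergraphs. There the factor $k/2$ is due to Lovász (1975), and its optimality under UGC to Guruswami, Sachdeva, and Saket (2015). We extend both results to every horizon. The main new ingredient is a rounding that coordinates the vertex cover problems at all states through one random number. The lower bound composes, round by round, instances built by the method of Kumar et al. (2009). A proof of UGC has been announced (OpenAI 2026), but we keep the conjecture as an explicit hypothesis.

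## 2 Formalisation

**Definition 1.** A **game** consists of:

1. agents $1,\dots,k$;
2. a finite set of states, some of them **terminal**, with a non-terminal initial state $s_0$;
3. a nonempty finite set $\Delta_a^s$ of **actions** for each agent $a$ and non-terminal state $s$, where different states have disjoint sets of actions;
4. a set of **transitions** $(s,\delta,t)$, at least one for each non-terminal $s$ and each profile $\delta\in\prod_a\Delta_a^s$;
5. a set $\mathbb P$ of **prohibited** terminal states.

The other terminal states are *harmless*. We discard states unreachable from $s_0$ and write $N$ for the number of transitions. A *play* is a maximal path from $s_0$. It is prohibited if it ends in $\mathbb P$.

A game is *deterministic* if each profile has exactly one transition. It has *private actions* if $\Delta_a^s\cap\Delta_b^s=\varnothing$ whenever $a\ne b$. The *height* of a state is the supremum of the lengths of paths starting there, and the *horizon* is the height of $s_0$.

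A game of finite horizon is *tree-like* if each non-terminal state other than $s_0$ is entered from only one state, possibly through many profiles. Every game of horizon at most two is tree-like.

**Definition 2.** A **law** is a set $L$ of banned actions. A **reduction** of $L$ is a subset of $L$. An action is **lawful** if it is not in $L$, and a transition or path is lawful if all its actions are. A law is **viable** if every $\Delta_a^s$ contains a lawful action.

Every reduction of a viable law is viable.

### 2.1 Usefulness of Law

**Definition 3.** A law is **useful** if no lawful play is prohibited.

### 2.2 Gap-Freeness of Law

We read "could have prevented" as having had a preventing strategy at some point of the play. This is the usual approach in multi-step settings (Yazdanpanah et al. 2019; Baier, Funke, and Majumdar 2021).

**Definition 4.** Under a given law, the states **safe** for agent $a$ form the largest set $W$ disjoint from $\mathbb P$ in which every non-terminal state $s$ satisfies one of the following:

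1. some lawful $d\in\Delta_a^s$ is such that $t\in W$ for all lawful transitions $(s,\delta,t)$ with $\delta_a=d$;
2. agent $a$ has no lawful action at $s$.

An agent is **responsible** for a prohibited play if she takes a banned action in it, or if the play is lawful and visits a state safe for her. A law is **gap-free** if every prohibited play has a responsible agent.

Item 2 never applies under a viable law. For deterministic games of horizon one, usefulness and gap-freeness agree with the notions of Shi and Naumov.

### 2.3 Partite Hypergraphs

A round of a game gives a hypergraph with parts $X_0,\dots,X_k$. Part $X_0$ holds the successor states, and part $X_a$ holds the actions of agent $a$. An edge has one vertex in each part. A **cover** is a set of vertices meeting every edge.

To cover a transition, we either ban one of its actions or pay for legislating from its successor onwards. If the latter cost can be approximated within $\gamma$, the right factor for the round turns out to be $(k+\gamma)/2$. The next two lemmas supply the two directions.

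**Lemma 1.** *Let $k\ge2$ and let $0\le\gamma\le k$ be rational. There are random variables $\theta_0,\dots,\theta_k$, each uniform on $[0,1]$, such that always*
$$\gamma\theta_0+\theta_1+\dots+\theta_k=(k+\gamma)/2.$$
*Their joint distribution is a mixture of uniform distributions on at most three efficiently computable segments. Every coordinate is strictly monotone along each segment.*

The case $\gamma=0$ underlies Lovász's theorem. The general existence statement is an instance of joint mixability (Wang and Wang 2016). Appendix A.1 gives a direct construction.

**Lemma 2.** *Assume UGC. Fix $k$ and $\gamma$ as above and $\varepsilon>0$, and put $c=(k+\gamma)/2$. A CNF formula can be mapped in polynomial time to a positive integer $B$ and a hypergraph with parts $X_0,\dots,X_k$ and distinguished vertices $*_a\in X_a$, with the following properties. Call a cover* proper *if it contains no $*_a$.*

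1. *The tuple $(*_0,\dots,*_k)$ is not an edge. If $\gamma=0$, then $X_0=\{*_0\}$.*
2. *If the formula is satisfiable, some proper cover has at most $B$ vertices.*
3. *Otherwise, every proper cover $C$ satisfies $\gamma|C\cap X_0|+|C\setminus X_0|\ge(1-\varepsilon)cB$.*

The proof is in Appendix A.2.

## 3 Useful Law Design

We keep the problem name used by Shi and Naumov.

- **MinUR**: given a game and a useful law $L$, find a useful reduction of $L$ of minimum size.

Design from scratch is the case in which $L$ contains all actions. Put
$$\rho_j=k(1-2^{-j}),\qquad\text{so that}\quad \rho_0=0,\quad \rho_j=(k+\rho_{j-1})/2.$$

### 3.1 Reducing Vertex Cover to Useful Law

The following construction puts one more round in front of a game. The tags $\alpha$ let two agents jointly select the successor, which keeps the game deterministic.

**Definition 5.** Let $H$ be a hypergraph from Lemma 2, let $G'$ be a game with a law $L'$, let $B'$ be a positive integer, and let $p\ge|X_0|$ be prime. Identify $X_0$ with a subset of $\mathbb F_p$.

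At the initial state of the game $H[G']$, agent $a$ has $B'$ copies of each action $(d,\alpha)\in X_a\times\mathbb F_p^3$. Suppose that the agents play $(d_1,\alpha_1),\dots,(d_k,\alpha_k)$, and let $t=\langle\alpha_1,\alpha_2\rangle$.

1. If $(t,d_1,\dots,d_k)$ is not an edge, the play ends harmlessly.
2. If it is an edge and $t=*_0$, the play ends in a prohibited state.
3. Otherwise the play enters $G_t$, a separate copy of $G'$ in which every action is replaced by $p^3$ interchangeable copies.

The accompanying law bans the initial actions with $d\ne *_a$ and all copies of the actions in $L'$.

Each application raises the hardness factor from $\rho_{j-1}$ to $\rho_j$. Appendix B.1 gives the details.

**Theorem 1.** *Assume UGC. Fix $k\ge2$ and $h\ge1$ with $(k,h)\ne(2,1)$. In games with $k$ agents, private actions and horizon at most $h$, MinUR is NP-hard to approximate within any constant factor below $k(1-2^{-h})$. This holds even if the game is deterministic and tree-like and the given law is viable.*

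Letting $h$ grow rules out every factor below $k$ for unbounded horizons, even with private actions.

### 3.2 Reducing Useful Law to a Linear Programme

Let $\lambda$ be the minimum of $\sum_d x_d$ subject to
$$
\begin{aligned}
&y_s\le y_t+\textstyle\sum_a x_{\delta_a}\quad\text{for every transition }(s,\delta,t),\\
&y_{s_0}=1,\qquad y_t=0\ \ (t\in\mathbb P),\qquad x_d=0\ \ (d\notin L),\qquad 0\le x,y\le1.
\end{aligned}\tag{1}
$$
A useful reduction gives a feasible solution: let $x$ indicate its bans and $y$ the lawfully reachable states. Hence $\lambda$ is at most the optimum.

In a general game, many histories lead to the same state, and a ban there serves all of them. Subgames therefore cannot be solved separately. We instead use one random number to decide which states may remain reachable. At each such state, the same number, rescaled, serves as $\theta_0$ in Lemma 1 and governs the agents' thresholds.

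**Theorem 2.** *Given a game with $k$ agents and a useful law, one can find in polynomial time a useful reduction of size at most*

1. *$k\lambda$, for every game, including games with cycles;*
2. *$k(1-2^{-h})\lambda$, if $k\ge2$, actions are private and the horizon is at most $h$.*

The proof is in Appendix B.2. For two agents with private actions, the factors for $h=1,2,3,\dots$ are $1,\ 3/2,\ 7/4,\dots$

### 3.3 Reducing Small Useful Laws to Minimum Cuts

When few bans suffice, a long horizon does not prevent exact optimisation either. Appendix B.3 proves the following by discarding irrelevant transitions and then solving a family of minimum cut problems.

**Theorem 3.** *There is a computable function $f$ such that, given a game, a useful law and an integer $b$, one can find a useful reduction with at most $b$ bans, or report that none exists, in time $f(k,b)\,N^{O(1)}$.*

### 3.4 Temporal Objectives

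Now consider games without terminal states in which every transition carries a letter from a finite alphabet $\Sigma$. Fix an $\omega$-regular objective $\Omega\subseteq\Sigma^\omega$, for example one defined in linear temporal logic. A law *enforces* $\Omega$ if every lawful infinite play spells a word of $\Omega$.

- **MinUR**$(\Omega)$: given such a game and a viable law enforcing $\Omega$, find a smallest reduction that enforces $\Omega$.

A *bad prefix* is a finite word with no extension in $\Omega$. The objective is a *safety property* if every word outside $\Omega$ has a bad prefix (Alpern and Schneider 1985).

**Theorem 4.** *Fix an $\omega$-regular objective $\Omega$. The implied constants below depend only on $\Omega$.*

1. *If $\Omega$ is a safety property, MinUR$(\Omega)$ has a polynomial-time $O(k)$-approximation.*
2. *In all cases it has a polynomial-time $O(k\log N\log\log N)$-approximation.*
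3. *If $\Omega$ is not a safety property, then under UGC it is NP-hard to approximate within any constant, for every fixed $k\ge1$.*

The proof is in Appendix B.4. Thus "the ferries never collide" admits a constant factor, whereas under UGC every constant factor is NP-hard for "the ferries eventually arrive".

## 4 Gap-Free Law Design

- **MinGFR**: given a game and a gap-free law $L$, find a gap-free reduction of $L$ of minimum size.

### 4.1 Reducing Satisfiability to Gap-Free Law

In one-shot games, the two kinds of law have almost the same approximability. This fails over time. A ban that makes a state safe for one agent can remove the action that would make it safe for another. If different histories rely on different agents at that state, the legislator must choose between them. Such choices encode truth values, as Appendix C.1 shows.

**Theorem 5.** *For all fixed $k\ge2$ and $0<\varepsilon<1$, MinGFR is NP-hard to approximate within $N^{1-\varepsilon}$. This holds for deterministic games with private actions and horizon three, with a viable given law.*

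The exponent is optimal. Returning $\varnothing$ if it is gap-free, and $L$ otherwise, achieves factor $kN$.

### 4.2 Reducing Gap-Free Law to Vertex Cover

The conflict above needs a state with several predecessors. In a tree-like game we can work upwards from the leaves. Put
$$\sigma_1=\max\{1,(k-1)/2\},\qquad \sigma_j=(k+\sigma_{j-1})/2.$$
Then $\sigma_h=k-(k+1)2^{-h}$ for $k\ge3$, and $\sigma_h=2-2^{1-h}$ for $k=2$.

**Theorem 6.** *In tree-like games with $k\ge2$ agents, private actions and horizon at most $h$, MinGFR has a polynomial-time $\sigma_h$-approximation. Under UGC, for fixed $k,h$ with $\sigma_h>1$, every smaller constant factor is NP-hard, even for deterministic games and viable given laws.*

The proof is in Appendix C.2. Games of horizon two are tree-like, so for private actions the horizon in Theorem 5 cannot be lowered unless $\mathrm P=\mathrm{NP}$.

## 5 Conclusion

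Useful laws remain approximable within the number of agents in systems of any duration. With private actions and under UGC, each additional round halves the distance between the optimal factor and $k$. Gap-free laws demand less of the agents, but from three rounds onwards they are far harder to minimise.

Our results concern explicit games with perfect information and state-by-state bans. If one ban applied at many states, the problem would contain label cut (see Zhang 2020). Also, our algorithms preserve the viability of a given law. They do not optimise over all viable laws.

# Technical Appendix

## A Supplementary to Section 2

### A.1 Proof of Lemma 1

Give the variables weights $\gamma,1,\dots,1$. Each weight is at most half the total, which is $c=(k+\gamma)/2$. Start with singleton groups. While there are more than three groups, merge the two lightest. Every group still weighs at most $c$. Let the final weights be $w_1,w_2,w_3$. Variables in the same group will be equal.

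If some $w_i=c$, give that group a uniform value $Z$ and give the others $1-Z$.

Otherwise put $z_i=c-w_i>0$. Then $w_1=z_2+z_3$, and cyclically. The points
$$P_1=(w_1,z_1,0),\qquad P_2=(0,w_2,z_2),\qquad P_3=(z_3,0,w_3)$$
all have coordinate sum $c$. Choose the segment $P_1P_2$, $P_2P_3$ or $P_3P_1$ with probability proportional to $1/z_1$, $1/z_2$ or $1/z_3$, respectively. Then choose a uniform point on it.

On the first segment, the first coordinate is uniform on $[0,w_1]$. The other two segments contribute equal densities, proportional to $1/(z_2z_3)$, on $[0,z_3]$ and $[z_3,w_1]$. So the first coordinate is uniform on $[0,w_1]$. By cyclic symmetry, coordinate $i$ is uniform on $[0,w_i]$. Divide it by $w_i$ to obtain the value of group $i$. ∎

### A.2 Proof of Lemma 2

We use two known statements.

*Unique games.* An instance is a biregular bipartite graph with sides $U,V$ and a permutation $\pi_{uv}$ of $[R]$ for each edge. A labelling $\ell$ satisfies $uv$ if $\ell(v)=\pi_{uv}(\ell(u))$. UGC has the following equivalent form (Khot and Regev 2008; see Bansal and Khot 2009). For each $\zeta>0$ there are a constant $R$ and a polynomial-time reduction from SAT such that:

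- for satisfiable formulas, some labelling satisfies all edges incident to a set $V'\subseteq V$ with $|V'|\ge(1-\zeta)|V|$;
- for unsatisfiable formulas, every labelling satisfies at most a fraction $\zeta$ of the edges.

*Mossel's theorem* (Mossel 2010, Theorem 1.14 and Lemma 2.9). Let $\nu$ be a distribution on $\{0,1\}^J$ with non-constant coordinates, whose support is connected under changes of one coordinate. For each $\eta>0$ there is $\tau>0$, independent of $R$, with the following property. If the functions $g_a:\{0,1\}^R\to[0,1]$, $a\in J$, have means at least $\eta$ and all influences at most $\tau$, then $\mathbb E_{\nu^R}\prod_a g_a(z_a)>0$. Means and influences refer to the marginals of $\nu^R$, and $\operatorname{Inf}_r g$ is the expected variance of $g$ in coordinate $r$.

**Construction.** Let $m$ be a large integer and put $\eta=1/(3(k+1)m)$. Put $w_0=\gamma$ and $w_a=1$ for $a\ge1$. There is a *block* $(a,i)$ for every $a$ with $w_a>0$ and every $1\le i<m$. Define
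$$x_{a,i}=\frac{w_ai}{cm},\qquad q_{a,i}=\eta+(1-\eta)x_{a,i},\qquad q'_{a,i}=\eta+(1-\eta)q_{a,i}.$$
All three numbers are below $1$, because $w_a\le c$. Write $\mu_q$ for the product measure on $\{0,1\}^R$ in which each bit has mean $q$.

Block $(a,i)$ has a vertex $(a,i,v,z)$ of weight $\mu_{q'_{a,i}}(z)/|V|$ for each $v\in V$ and $z\in\{0,1\}^R$. Each block has total weight one. Part $X_a$ consists of its blocks and the vertex $*_a$.

Call a tuple $(i_0,\dots,i_k)\in\{0,\dots,m-1\}^{k+1}$ *admissible* if $\sum_a w_ai_a\ge cm$, where $i_0=0$ is required if $\gamma=0$. For such a tuple put $J=\{a:i_a>0\}$. Note that $|J|\ge2$. Take any $u\in U$, neighbours $v_a$ of $u$, and strings $z_a$ for $a\in J$ such that
$$\text{for every }r\in[R]\text{ there is }a\in J\text{ with }z_a(\pi_{uv_a}(r))=1.\tag{2}$$
Create an edge consisting of $(a,i_a,v_a,z_a)$ for $a\in J$ and $*_a$ for $a\notin J$. Item 1 of the lemma is immediate.

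**Satisfiable formulas.** Take all vertices $(a,i,v,z)$ with $v\notin V'$ or $z(\ell(v))=1$. This is a proper cover, by (2) with $r=\ell(u)$. If $\zeta\le\eta$, its weight is at most
$$\sum_{a,i}(x_{a,i}+3\eta)\le\frac{2c}{cm}\cdot\frac{m(m-1)}2+1=m.$$

**Unsatisfiable formulas.** Each admissible tuple defines a distribution $\nu$ on $\{0,1\}^J$ as follows. Lay arcs of lengths $x_{a,i_a}$ end to end around a circle of circumference one. They cover the circle. Pick a uniform point and record which arcs contain it. Then, independently for each bit, set the bit to $1$ with probability $\eta$.

The marginals of $\nu$ have means $q_{a,i_a}$. Its support omits the zero vector and is closed upwards, hence connected. There are finitely many tuples, so one $\tau$ satisfies Mossel's theorem for all of them.

Let $C$ be a proper cover. On the space with measure $\mu_{q_{a,i}}$, define
$$f_{a,i,v}(z)=\Pr_{\xi\sim\mu_\eta}[(a,i,v,z\vee\xi)\notin C],\qquad g_{a,i,u}(z)=\mathbb E_{v\sim u}\,f_{a,i,v}(z\circ\pi_{uv}^{-1}).$$

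Averaging over $\xi$ sends a normalised one-bit character of $\mu_{q'}$ to $\beta$ times that of $\mu_q$, where $\beta^2=(1-\eta)q/q'\le1-\eta$. Parseval's identity therefore gives
$$\sum_r\operatorname{Inf}_r f_{a,i,v}\le\max_n n(1-\eta)^n\le1/\eta.$$
Let the *list* of $v$ contain the coordinates with influence at least $\tau/2$ on some $f_{a,i,v}$. It has at most $2(k+1)m/(\eta\tau)$ elements.

Call $u$ *exceptional* if $\operatorname{Inf}_r g_{a,i,u}>\tau$ for some $a,i,r$, and label $u$ by such an $r$. Influence is convex and at most one. Hence $\pi_{uv}(r)$ is in the list of $v$ for at least a fraction $\tau/2$ of the neighbours $v$.

Label each $v$ randomly from its list, or arbitrarily if the list is empty. In expectation, this satisfies at least a fraction $\eta\tau^2/(4(k+1)m)$ of the edges at each exceptional vertex. For sufficiently small $\zeta$, at most a fraction $\eta$ of $U$ is therefore exceptional.

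Fix a non-exceptional $u$. Let $i_a$ be the largest $i$ with $\mathbb E g_{a,i,u}\ge\eta$, or $0$ if there is none. Suppose this tuple were admissible. Mossel's theorem would give strings in the support of $\nu^R$ on which all $g_{a,i_a,u}$, $a\in J$, are positive. The noise $\xi$ only adds ones, so this yields vertices outside $C$ that satisfy (2). Their edge would be uncovered.

Thus $\sum_a w_ai_a<cm$, and
$$\sum_{a,i}w_a(1-\mathbb E g_{a,i,u})\ge(1-\eta)\sum_a w_a(m-1-i_a)\ge(1-\eta)c(m-2).$$
The average of $1-\mathbb E g_{a,i,u}$ over $u$ is the weight of $C$ in block $(a,i)$. Hence, for large $m$,
$$\gamma\operatorname{wt}(C\cap X_0)+\operatorname{wt}(C\setminus X_0)\ge(1-\eta)^2c(m-2)\ge(1-\varepsilon)cm.$$

**Removing weights.** The weights have a common denominator $D=O(|V|)$. Replace each block vertex of weight $w$ by $Dw$ copies, and replace each edge by all combinations of copies. In any cover of the new hypergraph, the vertices all of whose copies are taken form a cover of the old one. The lemma follows with $B=Dm$. ∎

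## B Supplementary to Section 3

### B.1 Proof of Theorem 1

Say that a problem *has gap $c$* if, for every $\varepsilon>0$, a formula can be mapped in polynomial time to an instance and a positive integer $B$ as follows. The optimum is at most $B$ if the formula is satisfiable, and at least $(1-\varepsilon)cB$ otherwise. We show by induction on $h\ge1$ that MinUR has gap $\rho_h$ on the stated class. This claim includes the case $(k,h)=(2,1)$.

We need two observations. First, replacing every action by $n$ interchangeable copies multiplies the optimum by $n$. Indeed, a ban affects reachability only when all copies of the action are banned. The same is true of safe states, so this observation also holds for MinGFR.

Second, let $p\ge\varepsilon^{-2}$, and let $A,A'\subseteq\mathbb F_p^3$ each have at least $\varepsilon p^3$ elements. Then
$$\{\langle\alpha,\alpha'\rangle:\alpha\in A,\ \alpha'\in A'\}=\mathbb F_p.\tag{3}$$
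This is the standard argument of Lindsey's lemma. For every non-trivial additive character $\chi$, Cauchy–Schwarz and orthogonality give $|\sum_{A\times A'}\chi(\langle\alpha,\alpha'\rangle)|\le\sqrt{p^3|A||A'|}$. Each value is therefore attained more than $|A||A'|/p-\sqrt{p^3|A||A'|}\ge0$ times.

Fix a formula and $0<\varepsilon<1$. Let $(G',L',B')$ be given by the induction hypothesis. Let $(H,B)$ be given by Lemma 2 for the same formula with $\gamma=\rho_{h-1}$, so that $c=\rho_h$. If $h=1$, then $X_0=\{*_0\}$, no $G'$ is needed, and we take $B'=1$.

Form $H[G']$ using the least prime $p\ge\max\{|X_0|,\varepsilon^{-2}\}$, and put $M=p^3B'$. The game is deterministic and tree-like, with private actions, horizon at most $h$ and polynomial size. Its law is viable. It is also useful, since $(*_0,\dots,*_k)$ is not an edge and $L'$ is useful.

Suppose the formula is satisfiable, and take a proper cover $C$ with $|C|\le B$. For each $d\in C\setminus X_0$, ban its $M$ initial actions. For each $t\in C\cap X_0$, use a useful reduction of size at most $M$ in $G_t$. A lawful first step either ends harmlessly or enters some $G_t$ with $t\in C$. So the optimum is at most $MB$.

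Suppose the formula is unsatisfiable, and let $K$ be a useful reduction. Define $C$ to contain

- each $t\in X_0\setminus\{*_0\}$ such that $G_t$ is lawfully reachable;
- each $d\in X_a$, $a\ge1$, with fewer than $\varepsilon M$ lawful actions.

The set $C$ contains no $*_a$. Consider an edge $(t,d_1,\dots,d_k)$ with no $d_a\in C$. Each $d_a$ has at least $\varepsilon p^3$ lawful tags, so by (3) some lawful profile selects this edge. Since $K$ is useful, $t\ne *_0$, and therefore $t\in C$. Thus $C$ is a proper cover.

The law $K$ must be useful in each reachable $G_t$. It follows that
$$|K|\ge(1-\varepsilon)M\bigl(|C\setminus X_0|+\gamma|C\cap X_0|\bigr)\ge(1-\varepsilon)^2\rho_hMB.$$
Since $\varepsilon$ is arbitrary, the induction is complete. ∎

### B.2 Proof of Theorem 2

Let $(x,y)$ be an optimal solution of (1), and draw $\theta$ uniformly from $(0,1)$.

**Item 1.** We adapt the usual threshold rounding for minimum cuts. Ban an action $d$ at state $s$ if
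$$y_s-kx_d\le\theta<y_s.$$
This has probability at most $kx_d$ and never happens for $d\notin L$.

Suppose that $y_s>\theta$ and that $(s,\delta,t)$ is lawful. Then $x_{\delta_a}<(y_s-\theta)/k$ for every $a$, so (1) gives $y_t>\theta$. As $y_{s_0}=1$, no prohibited state is lawfully reachable.

The expected size of the law is at most $k\lambda$. The law changes at only polynomially many values of $\theta$, so we can try every outcome.

**Item 2.** Take $h$ to be the actual horizon. For a state $s$ of height $j\ge1$, put
$$\kappa_s=\min\{1,\ \rho_hy_s/\rho_j\}.$$
Call $s$ *retained* if $\theta<\kappa_s$. The initial state is always retained.

At each retained state $s$, draw $(\theta_1,\dots,\theta_k)$ from Lemma 1 with $\gamma=\rho_{j-1}$, conditioned on $\theta_0=\theta/\kappa_s$. Ban $d\in\Delta_a^s$ if
$$\kappa_s\theta_a\le\rho_hx_d.\tag{4}$$
Ban nothing at other states. Almost surely all $\theta_a$ are positive, so only actions of $L$ are banned.

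*Size.* Given that $s$ is retained, $\theta/\kappa_s$ is uniform on $(0,1)$. Each $\theta_a$ is therefore uniform too. Actions are private, so $d$ undergoes only one test (4). If $\kappa_s>0$, it is banned with probability at most $\kappa_s\cdot\rho_hx_d/\kappa_s=\rho_hx_d$. If $\kappa_s=0$, it is never banned. The expected size is at most $\rho_h\lambda$.

*Usefulness.* Let $s$ be retained and of height $j$, and let $(s,\delta,t)$ be lawful. All $k$ actions fail (4). By (1) and Lemma 1,
$$\rho_hy_t\ \ge\ \rho_hy_s-\sum_{a=1}^k\rho_hx_{\delta_a}\ >\ \kappa_s\Bigl(\rho_j-\sum_{a=1}^k\theta_a\Bigr)\ =\ \kappa_s\rho_{j-1}\theta_0\ =\ \rho_{j-1}\theta.$$
In particular $y_t>0$, so $t\notin\mathbb P$. If $t$ is non-terminal, its height $i$ satisfies $0<\rho_i\le\rho_{j-1}$. Then $\rho_hy_t/\rho_i>\theta$, so $t$ is retained. By induction along a path, no lawful play is prohibited.

*Derandomisation.* For fixed $\theta$, a retained state has at most three possible threshold vectors, one per segment. Each depends affinely on $\theta$. Choose the one that bans the fewest actions.

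The total size is now a step function of $\theta$ with mean at most $\rho_h\lambda$. Its breakpoints come from the numbers $\kappa_s$, the segment endpoints, and equality in (4). There are polynomially many of them. Try one value strictly between each consecutive pair. At these values all thresholds are positive, so the argument above applies. ∎

### B.3 Proof of Theorem 3

Merge the prohibited states into one sink $\bot$. Regard each transition as an arc labelled by its set of actions. A *solution* is a set $K\subseteq L$ with $|K|\le b$ that meets a label on every path from $s_0$ to $\bot$.

We use the theorem on important separators (see Chitnis, Hajiaghayi, and Marx 2013). Given nodes $z,\bot$ of a digraph and an integer $n$, one can list at most $4^n$ vertex separators of $z$ from $\bot$, each of size at most $n$, in time $4^n\operatorname{poly}$. For every separator $Z$ of size at most $n$, some listed $Z'$ has this property: every node that reaches $\bot$ after deleting $Z$ also does so after deleting $Z'$. Our use of it follows the anti-isolation lemma of Pilipczuk and Wahlström (2018).

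**Bounding out-degrees.** Put $n=2b+1$, $m=n4^n+1$ and $D=(k+1)!\,m^{k+1}$. Suppose that more than $D$ arcs leave a state $s$. Pad their labels to size $k+1$ with fresh elements. The sunflower lemma (Erdős and Rado 1960) gives, in polynomial time, arcs $e_1,\dots,e_m$ leaving $s$ whose labels have a common core and are otherwise disjoint. Let $t_j$ be the head of $e_j$.

Build an auxiliary digraph by deleting all arcs leaving $s$ and adding new nodes $z,z_1,\dots,z_m$ with arcs $z\to z_j\to t_j$. List the separators as above. Some $z_i$ belongs to none of them. We claim that deleting $e_i$ from the original graph creates no new solution.

Suppose that $K$ is a solution only after the deletion. Let $R$ be the set of states lawfully reachable without $e_i$. Then $s\in R$, the arc $e_i$ is lawful, and a lawful path from $t_i$ to $\bot$ avoids $R$. As $K$ misses the core, at most $b$ of the arcs $e_j$ are unlawful.

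Let $Z$ consist of $z_i$, the nodes $z_j$ with $e_j$ unlawful, and the states of $R$ at which $K$ bans something. Then $|Z|\le n$. If $z_j\notin Z$, then $t_j\in R$, and any auxiliary path from $t_j$ to $\bot$ leaves $R$ by an unlawful arc. The tail of that arc is in $Z$. So $Z$ separates $z$ from $\bot$, while $t_i$ still reaches $\bot$.

The node $t_i$ therefore reaches $\bot$ after deleting some listed separator. That separator must contain $z_i$, a contradiction.

Repeat until all out-degrees are at most $D$, and discard actions that no longer occur. Each state now has at most $kD$ actions.

**Finding a solution.** For any $r$, one can construct $2^{O(r)}\operatorname{poly}(N)$ markings of the actions that realise every pattern on every set of at most $r$ actions (Naor, Schulman, and Srinivasan 1995). Take $r=bkD$.

For each marking, consider every arc $s\to t$ whose label contains a marked action of $L$. Choose one such action $d$ and replace the arc by $s\to d\to t$, with one node per action. Node $d$ is entered only from its own state, so no new connections between states arise. Compute a minimum cut between $s_0$ and $\bot$ consisting of action nodes, if one exists. Every such cut is a useful reduction.

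If a solution $K$ exists, it bans actions at no more than $b$ states. Some marking marks exactly the actions of $K$ at those states. For that marking, every arc banned by $K$ is routed through a node of $K$. So a cut of size at most $b$ is found. ∎

### B.4 Proof of Theorem 4

**Item 1.** The bad prefixes are recognised by a deterministic finite automaton. Let $Q$ be its state set. Under a viable law, every lawful finite path extends to a lawful infinite one. Hence a reduction enforces $\Omega$ exactly when no lawful path from $s_0$ spells a bad prefix.

Form the product game, with states $(s,r)$ and actions $(d,r)$ for $r\in Q$. Make $(s,r)$ terminal and prohibited when $r$ is accepting. A reduction $K$ enforces $\Omega$ exactly when banning all copies of its actions is useful in the product. The product optimum is therefore at most $|Q|$ times the original optimum. Apply Theorem 2 and ban every action that has a banned copy. This gives factor $k|Q|$.

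**Item 2.** Take a Büchi automaton with $q$ states and one initial state for the complement of $\Omega$, and form the product graph. Give an arc with profile $\delta$ the length $\sum_a x_{\delta_a}$.

Minimise $\sum_d x_d$ over $x\ge0$ supported on $L$, subject to this condition: any path from the initial node to an accepting node, together with any cycle through that node, has total length at least one. This is a relaxation, and shortest paths give a separation oracle. Let $\lambda$ be its value.

Route each arc leaving $(s,r)$ through a node $(d,r)$, where $d$ is an action of its profile with largest $x_d$. Now put lengths on nodes: $(d,r)$ has length $kx_d$ and all other nodes have length zero. Node $(d,r)$ is entered only from $(s,r)$. Each new walk between state nodes thus corresponds to an old walk that is no longer. The total node length is at most $kq\lambda$.

Let $D$ denote distance from the initial node. Choose $\theta\in(0,1/2)$ and delete each $(d,r)$ with
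$$D(s,r)\le\theta<D(s,r)+kx_d.$$
By averaging, the best $\theta$ deletes at most $2kq\lambda$ nodes. Every accepting node that remains reachable has distance below $1/2$, so every cycle through it has length above $1/2$. Doubling the lengths gives a fractional cover of these cycles, of value at most $2kq\lambda$.

Even et al. (1998) give a polynomial-time algorithm for meeting all cycles through specified nodes of a weighted $n$-node digraph. It returns a node set of weight $O(\log n\log\log n)$ times the fractional optimum. Apply it with unit weights on nodes of positive length and prohibitively large weights on the others.

Ban every action with a copy deleted in either stage. A lawful play outside $\Omega$ would yield a surviving reachable accepting cycle, and there is none.

**Item 3.** The words outside $\Omega$ with no bad prefix form a nonempty $\omega$-regular set. This set contains a word $uv^\omega$ with $u,v$ nonempty. Take a deterministic Muller automaton for $\Omega$. After replacing $u$ by some $uv^i$ and $v$ by a power of itself, we may assume that $u$ and $uv$ lead to the same state.

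Since $u$ is not a bad prefix, $uw\in\Omega$ for some ultimately periodic $w$. Hence
$$uv^nw\in\Omega\ \text{ for all }n\ge0,\qquad uv^\omega\notin\Omega.$$

Given a digraph, build a game in which only agent 1 has choices. She can move from $s_0$ to any vertex along a path spelling $u$. At a vertex, she can follow an outgoing arc along a path spelling $v$, or enter a lasso spelling $w$.

Let $L$ ban the first action of each arc path. This law is viable and enforces $\Omega$. A reduction enforces $\Omega$ exactly when its arcs form a feedback arc set. Under UGC, minimum feedback arc set is NP-hard to approximate within any constant (Guruswami et al. 2011). ∎

## C Supplementary to Section 4

### C.1 Proof of Theorem 5

We reduce from monotone 3SAT, in which each clause is all-positive or all-negative (Gold 1978). Let there be $n$ variables and $m$ clauses. We may assume that both kinds of clause occur. Agent 1 *owns* the positive clauses and agent 2 owns the negative ones. Any further agents have a single action everywhere. Put $M=(16(n+m)^2)^{\lceil1/\varepsilon\rceil}$.

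1. At $s_0$, agents 1 and 2 each choose an element of $\mathbb Z_m$. Their sum selects a clause state.
2. At a clause state, the owner chooses a variable of the clause, *harm*, or *exit*. The other of the two agents chooses *idle* or one of $M$ *obstructions*. A variable $x$ leads to the state $v_x$. *Harm* leads to a prohibited state. *Exit* ends harmlessly against *idle*, and in a prohibited state against an obstruction.
3. At $v_x$, agents 1 and 2 each choose *claim* or *wait*. The outcome is harmless if exactly one claims, and prohibited otherwise.

Let $L$ consist of all obstructions and all claims. It is viable. Under any reduction of $L$, the following statements hold.

- State $v_x$ is safe for $a\in\{1,2\}$ exactly when her claim is lawful and the other agent's claim is banned. So it is never safe for both.
- A clause state can be safe only for its owner, because *harm* is lawful. It is safe for her exactly when all its obstructions are banned or one of its variable states is safe for her.
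- State $s_0$ is safe for nobody. Whatever an agent does, the others can select a clause that she does not own.

Every play visits a clause state, and each clause state lies on a lawful play that ends with *harm*. Hence a reduction is gap-free exactly when every clause state is safe for its owner. In particular, $L$ is gap-free.

Given a satisfying assignment, ban agent 2's claim at true variables and agent 1's claim at false variables. This is a gap-free reduction of size $n$.

Conversely, take a gap-free reduction of size below $M$. Every clause then has a variable state that is safe for its owner. Setting $x$ true exactly when $v_x$ is safe for agent 1 satisfies the formula.

Finally, $N\le m^2+5m(M+1)+4n\le15(n+m)M$. By the choice of $M$, this gives $nN^{1-\varepsilon}<M$. An $N^{1-\varepsilon}$-approximation would therefore decide satisfiability. ∎

### C.2 Proof of Theorem 6

**Recurrences.** Consider reductions of $L$ within the subgame starting at $s$. Let $w_a(s)$ be the least size of one that makes $s$ safe for $a$. Let $g(s)$ be the least size of one that makes the subgame gap-free. Each value is $\infty$ if no such reduction exists. Both are $0$ at harmless terminal states and $\infty$ at prohibited ones.

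Give an action cost $1$ if it is in $L$, and cost $\infty$ otherwise. Actions are private, and the subgames of distinct successors have disjoint action sets. Definition 4 therefore gives the following recurrences.

The value $w_a(s)$ is the least of these quantities:

- $|\Delta_a^s|$, provided that $\Delta_a^s\subseteq L$;
- for each $d\in\Delta_a^s$, the minimum cost of covering the sets $\{t\}\cup\{\delta_b:b\ne a\}$, taken over transitions $(s,\delta,t)$ with $\delta_a=d$, where $t$ costs $w_a(t)$.

The value $g(s)$ is the least of these quantities:

- $\min_a w_a(s)$;
- the minimum cost of covering the sets $\{t,\delta_1,\dots,\delta_k\}$, taken over all transitions from $s$, where $t$ costs $g(t)$.

For the second recurrence, observe that if $s$ is safe for nobody, its subgame is gap-free exactly when the subgames of all lawful successors are.

**Algorithm.** By induction on the height $j$, we compute reductions within factor $\sigma_j$ of all finite values and recognise the infinite ones.

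At height one, a useful law makes $s$ safe for every agent, so $g(s)=\min_a w_a(s)$. Only transitions into $\mathbb P$ need to be covered. Each covering problem for $w_a(s)$ is then $(k-1)$-partite. It is trivial for $k=2$. For $k\ge3$, Lovász's rounding gives factor $(k-1)/2$. This is the rounding below with $k-1$ agents, $\gamma=0$ and no successor vertices.

At height $j\ge2$, put $\gamma=\sigma_{j-1}\in[1,k]$ and $c=\sigma_j$. In each covering problem, give a successor the size of its computed reduction divided by $\gamma$. This is at most its true cost. Solve the fractional covering problem, fixing vertices of infinite cost at zero. It is feasible exactly when the true optimum is finite, and its value is at most that optimum.

Let $x$ be the solution, and draw $\theta_0,\dots,\theta_k$ from Lemma 1. Select a successor $t$ if $\gamma\theta_0\le cx_t$. Select an action $d$ of agent $b$ if $\theta_b\le cx_d$. An uncovered set $e$ would give
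$$c\le c\sum_{v\in e}x_v<\gamma\theta_0+\theta_1+\dots+\theta_k=c,$$
which is impossible.

A successor is selected with probability at most $cx_t/\gamma$, and an action with probability at most $cx_d$. Ban the selected actions and use the computed reductions at the selected successors. The expected size is at most $c$ times the fractional value. The outcome changes at only polynomially many points of the three segments, so the rounding can be made deterministic.

**Hardness.** We show that MinGFR has gap $\sigma_h$ in the sense of Appendix B.1.

For $h=1$ and $k\ge3$, start with the one-round MinUR instance for $k-1$ agents from B.1. It has gap $(k-1)/2$. For $k=2$, start instead with a one-agent game that has one harmless lawful action and one prohibited banned action. Its optimum is $1$.

Add agent $k$ with two actions outside $L$. The first leaves the outcome unchanged, and the second forces a prohibited outcome. Under any reduction, a lawful prohibited play exists, and $s_0$ is not safe for any agent other than $k$. It is safe for agent $k$ exactly when the reduction is useful in the original game. This gives gap $\sigma_1$.

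For $h\ge2$, apply Definition 5 to the gap-free instance of horizon $h-1$, with $\gamma=\sigma_{h-1}$. At the initial state, give every agent two further actions, $0$ and $1$, outside $L$. A profile containing any of these leads to a new state $u_1$ if it has an even number of $1$s, and to a new state $u_2$ otherwise.

At $u_b$, agent $b$ alone chooses between a harmless and a prohibited outcome, and no action is in $L$. Thus $u_b$ is safe for $b$ and for nobody else.

Whatever agent $a$ does initially, the others can lawfully move the play to some $u_b$ with $b\ne a$. So $s_0$ is safe for nobody, while every prohibited play through $u_1$ or $u_2$ has a responsible agent. Consequently, a reduction is gap-free exactly when both of the following hold:

- no lawful first step ends in a prohibited state;
- the reduction is gap-free in every lawfully reachable $G_t$.

These are the conditions used in B.1, with "gap-free" in place of "useful". The two estimates there apply unchanged and give gap $(k+\sigma_{h-1})/2=\sigma_h$. ∎
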